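# Invariant Tensors of Markov Chains, Classified at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all continuous tensor fields on finite irreducible Markov chains that are invariant under Markov embeddings, the right inverses of exact state aggregation. For independent samples the answer is known: such tensors are polynomials in cumulants. For Markov chains we prove that an invariant tensor of any order has a unique expansion over labelled forests, and that a family of coefficients occurs exactly when it grows subexponentially. In particular, continuity forces real analyticity. From order four on, some invariants are not determined by the law of the scores along a trajectory. We then add invariance under aggregation of the time-reversed chain. The resulting space is finite-dimensional at each order, with a basis of products of cumulant rates. Both theorems apply to every Taylor coefficient of an invariant divergence between Markov models.

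## 1 INTRODUCTION

This paper classifies the local geometric quantities of a Markov model that do not change when its states are refined. Such quantities matter in learning. A natural gradient needs a metric, a geodesic update needs a connection, and expanding a loss produces tensors of every order. None of these should depend on distinctions between states that carry no information about the parameter.

For independent samples, Čencov (1982) proved that this requirement singles out the Fisher metric and the $\alpha$-connections. Schwachhöfer, Ay, Jost and Lê (2018) extended the classification to all orders. Lebanon (2005) and Montúfar, Rauh and Ay (2014) characterized metrics on conditional models, using maps that do not involve the dynamics of a chain.

Nagaoka (2005) constructed the information geometry of Markov chains. Wolfer and Watanabe (2022) identified the appropriate embeddings and asked which structures they preserve. They showed that the Fisher metric and the exponential and mixture connections are preserved. We answer their question for all covariant tensor fields (Theorem 3.1). We also show that imposing invariance in both directions of time gives the exact counterpart of the classical result (Theorem 3.2).

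The classical proof refines a distribution until it is uniform and then uses symmetry. A chain has memory, which refinement does not remove. We therefore expand its state functions into innovations from successively earlier times. The main difficulty is to pass this infinite expansion through a tensor that is only continuous on each fixed state space. We do so by building finite chains that imitate linear filters with a complex parameter. Invariance forces holomorphic dependence on this parameter, and Cauchy's estimates control the tail.

## 2 MARKOV CHAINS AND INVARIANT TENSORS

A **chain** is a finite set $X$ with an irreducible stochastic matrix $P$. We write $E$ for the support of $P$, $\pi$ for its stationary law, and $\mathcal M(X,E)$ for the manifold of chains with that support. A chain is **rational** if its entries are. A tangent vector $\dot P$ is recorded by its **score** $a=\dot P/P$, a function on $E$ with $\sum_yP(x,y)a(x,y)=0$.

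**Definition 2.1.** A **lumping** $\phi:(Y,Q)\to(X,P)$ is a map with
$$\sum_{y'\in\phi^{-1}(x')}Q(y,y')=P(\phi y,x')\qquad\text{for all }y,x'.$$
Its **Markov embedding** sends $P'\in\mathcal M(X,E)$ to the matrix $P'(\phi y,\phi y')\Lambda(y,y')$, where $\Lambda(y,y')=Q(y,y')/P(\phi y,\phi y')$ on the support of $Q$.

These are the lumpings of Kemeny and Snell (1960) and the embeddings of Wolfer and Watanabe (2022). The embedding sends $P$ to $Q$, and its differential is the pullback $\phi^*$ of scores.

**Definition 2.2.** An **invariant $n$-tensor**, for $n\ge1$, is a continuous covariant tensor field $T$ on every $\mathcal M(X,E)$ such that, for every lumping,
$$T_Q(\phi^*a_1,\dots,\phi^*a_n)=T_P(a_1,\dots,a_n).$$

We assume no symmetry, positivity, or bound that is uniform across state spaces. We allow complex values and extend all multilinear forms to complex arguments.

An **observable** is a function of finitely many recent states $(X_{t-m},\dots,X_t)$. It is a state function of a **window chain**, which records these states and lumps onto $X$. The window chain of two states is denoted $X^{[2]}$. We identify functions with their pullbacks and define
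$$(Sf)_t=f_{t-1},\qquad (Pf)_t=\mathbb E[f_{t+1}\mid X_s,\ s\le t],\qquad D_k=(1-SP)P^k .$$
Note that $PS=1$. An **innovation** is an observable $a$ with $Pa=0$. Every score is an innovation, and every innovation is a score of a window chain. An invariant tensor can therefore be evaluated on innovations without specifying the window.

Let $C(a_1,\dots,a_r)$ be the joint cumulant of $a_1,\dots,a_r$ at time $t+1$, conditional on the past up to time $t$. On a fixed chain, $C$ turns scores into a state function, and $D_k$ turns a state function into a score.

A **clock modulo $\ell$** is a map $\tau:X\to\mathbb Z_\ell$ that increases by one along every edge. A chain of period $\ell$ has such a clock. For a root of unity $\omega$, put
$$\Pi_\omega=\lim_{N\to\infty}\frac1N\sum_{k<N}\omega^{-k}P^k .$$
We use the following standard consequences of the Perron–Frobenius theorem for a chain of period $\ell$. If $\omega^\ell=1$, then $\Pi_\omega f=\pi(f\omega^{-\tau})\,\omega^\tau$. Otherwise $\Pi_\omega=0$. With $\Pi=\sum_\omega\Pi_\omega$, the matrix $P(1-\Pi)$ has spectral radius less than one. Also $D_k\Pi=0$, because the clock moves deterministically.

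**Definition 2.3.** A **parity block** on a set $B$ with $|B|\ge2$ is a uniformly random sign vector $(\varepsilon_i)_{i\in B}$ with product $1$. For a partition $\rho$ without singletons, $\varepsilon^\rho$ consists of independent parity blocks on the parts of $\rho$. As a chain, it is redrawn independently at each step.

Any proper subset of a parity block consists of independent fair signs. Hence the joint cumulant of distinct coordinates of $\varepsilon^\rho$ is $1$ if they form a part of $\rho$, and $0$ otherwise.

## 3 Classifying Invariant Tensors

### 3.1 Invariant tensors as forest series

**Definition 3.1.** A **forest** $F$ on $\{1,\dots,n\}$ is a collection of rooted trees with these leaves, in which no leaf is a root and every internal node has at least two children. It is labelled as follows:

- Each internal node $\nu$ other than a root carries an integer $k_\nu\ge0$. We write $|F|=\sum k_\nu$.
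- Each root $\nu$ carries a root of unity $\omega_\nu$.

The forest is **balanced** if $\prod\omega_\nu=1$. The **first child** of a node is the child whose subtree contains the least leaf.

**Definition 3.2.** Place scores $a_1,\dots,a_n$ on the leaves of a balanced forest $F$. Working towards the roots, put
$$g_\nu=C(a_c:\ c\text{ a child of }\nu),\qquad a_\nu=D_{k_\nu}g_\nu\quad(\nu\text{ not a root}).$$
The **forest tensor** is
$$\Phi_F(a_1,\dots,a_n)=\pi\Big(\prod_{\text{roots }\nu}\Pi_{\omega_\nu}g_\nu\Big).$$

On an aperiodic chain, $\Phi_F$ vanishes unless all root labels are $1$, and then it equals $\prod_\nu\pi(g_\nu)$.

**Example 3.1.** For $n=2$ the only balanced forest gives the Fisher metric $\mathbb E[a_0b_0]$. Here subscripts denote time and the chain is stationary. For $n=3$ we get $\mathbb E[a_0b_0c_0]$, the tensors $\mathbb E[a_0b_{k+1}c_{k+1}]$ for $k\ge0$, and their permutations.

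Next we construct arguments that read off the coefficient of a single forest.

**Definition 3.3.** Let $F$ be any forest, and choose $\ell$ with all $\omega_\nu^\ell=1$. Take the chain consisting of a clock $\tau\in\mathbb Z_\ell$ and, for each internal node, an independent parity block on its children. Working away from the roots, put
$$u_\nu=\begin{cases}\omega_\nu^{\tau}&\nu\text{ a root},\\ S^{k_\nu}v_\nu&\nu\text{ another internal node},\end{cases}\qquad
v_c=\begin{cases}\varepsilon_c\,Su_\nu&c\text{ the first child of }\nu,\\ \varepsilon_c&c\text{ another child of }\nu.\end{cases}$$
Each $v_c$ is an innovation. The **test tuple** is $e_F=(v_1,\dots,v_n)$.

The value $T(e_F)$ does not depend on $\ell$, since a clock lumps onto each of its quotients.

**Proposition 3.1.** *For balanced forests, $\Phi_{F'}(e_F)$ is $1$ if $F'=F$ and $0$ otherwise.*

*Proof.* See Appendix A.1. ∎

To show that test tuples determine a tensor, we use a larger class of objects.

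**Definition 3.4.** Fix $\ell$. A **natural functional** $W$ assigns a multilinear form on state functions to every chain with a clock modulo $\ell$. It must be invariant under lumpings that preserve the clock. It must also be continuous in $P$ when the support, clock and arguments are fixed.

Natural functionals extend to observables through window chains. An invariant tensor gives one by
$$W(f_1,\dots,f_n)=T(D_0f_1,\dots,D_0f_n),\tag{1}$$
and $W$ agrees with $T$ on innovations.

**Proposition 3.2.** *Let $W$ be a natural functional and let $f_1,\dots,f_m$ be state functions of a rational chain. For every $\beta>1$ there is a constant $A$ such that, for all $k_1,\dots,k_m\ge0$,*
$$|W(S^{k_1}f_1,\dots,S^{k_m}f_m)|\le A\beta^{k_1+\dots+k_m}.$$

*Proof.* See Appendix A.2. ∎

**Proposition 3.3.** *Let $W$ be a natural functional with $n\ge0$ arguments. Suppose that $W(e_F)=0$ for every forest, balanced or not, whose root labels satisfy $\omega^\ell=1$. Then $W$ vanishes on all tuples of innovations of rational chains of period $\ell$.*

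*Proof.* See Appendix A.3. ∎

A function $\lambda$ on balanced forests is **subexponential** if, for each choice of root labels and each $\beta>1$, we have $|\lambda(F)|=O(\beta^{|F|})$.

**Theorem 3.1.** *A family $T$ is an invariant $n$-tensor if and only if*
$$T=\sum_{F\text{ balanced}}\lambda(F)\,\Phi_F\tag{2}$$
*for a subexponential $\lambda$. The coefficients are unique and equal $T(e_F)$. The series converges absolutely and locally uniformly, and its sum is real analytic.*

*Proof.* ***Sufficiency:*** Pullback along a lumping commutes with $P$, with $S$ and with products, and it preserves stationary means. It therefore commutes with $C$, $D_k$ and $\Pi_\omega$, so each $\Phi_F$ is invariant. (Englberger and Dhami (2025) use the same passage from generating operations to composite diagrams for causal abstractions.)

The period is constant on $\mathcal M(X,E)$, so only finitely many shapes and root labels contribute there. We have $D_k=D_0(P(1-\Pi))^k$, and $\Pi$ is a rational function of $P$. Thus $\|D_k\|\le A\theta^k$, with $\theta<1$, throughout a complex neighbourhood of any given chain. By multilinearity, $\|\Phi_F\|\le A'\theta^{|F|}$ on that neighbourhood. So (2) is an absolutely and uniformly convergent sum of holomorphic functions. Proposition 3.1 gives $T(e_F)=\lambda(F)$.

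***Necessity:*** Let $T$ be invariant, define $W$ by (1), and put $\lambda(F)=T(e_F)$. Fix the shape and root labels of $F$. Each entry of $e_F$ is a product of at most $n$ fixed state functions of a fixed rational chain, each delayed by at most $|F|+n$. Inserting products into the arguments of $W$ gives a natural functional of the individual factors. Proposition 3.2, applied to this functional, shows that $\lambda$ is subexponential.

By sufficiency, $T'=T-\sum\lambda(F)\Phi_F$ is invariant and vanishes on the balanced test tuples. It also vanishes on the unbalanced ones. Indeed, rotating the clock by one step is an automorphism, and it multiplies exactly one leaf of each tree by that tree's root label. Thus $T'(e_F)=(\prod\omega_\nu)T'(e_F)$.

Proposition 3.3, applied for each $\ell$, gives $T'=0$ at every rational chain. Rational chains are dense in $\mathcal M(X,E)$, so $T'=0$. ∎

The real tensors are those for which conjugating the root labels conjugates the coefficient.

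**Example 3.2.** By Example 3.1, invariant tensors of order at most three depend only on the joint law of the score processes. This fails at order four. Let $F$ be the tree whose root has two internal children, both labelled $0$, with leaves $\{1,2\}$ and $\{3,4\}$. Its test tuple is
$$(\xi_t\zeta_{t-1},\ \xi_t,\ \eta_t\zeta_{t-1},\ \eta_t)$$
for independent sequences of fair signs $\xi,\eta,\zeta$. As a process, this is an i.i.d. parity block on four indices. So is the test tuple of the tree with a single internal node. Yet $\Phi_F$ is $1$ on the first tuple and $0$ on the second. It detects that the first chain learns $\zeta$ one step before the scores reveal it.

### 3.2 Backward lumpings

The time reversal of a chain is $P^*(y,x)=\pi(x)P(x,y)/\pi(y)$.

**Definition 3.5.** A **backward lumping** is a lumping between the time reversals. Its embedding is the corresponding Markov embedding conjugated by time reversal. An invariant tensor is **two-sided** if these embeddings also preserve it.

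Let $\mathcal N$ be the space of edge functions $h(y)-h(x)+c$. Nagaoka (2005, Section 3) showed that $P\mapsto[\log P]$ is a diffeomorphism from $\mathcal M(X,E)$ onto $\mathbb R^E/\mathcal N$. In these **exponential coordinates**, time reversal is transposition. Both kinds of embedding are therefore affine, with linear part $\phi^*$. Every observable $f$ defines a tangent vector $[f]$ of a window chain, and $[Sf]=[f]$.

For $n\ge2$, the **cumulant rate** is
$$K^n(f_1,\dots,f_n)=\partial_{\theta_1}\cdots\partial_{\theta_n}\Big|_{0}\log\operatorname{spr}\Big(P(x,y)\,e^{\sum_i\theta_if_i(x,y)}\Big),$$
where $\operatorname{spr}$ denotes spectral radius. It depends only on the classes $[f_i]$. For a partition $\rho$ without singletons, put $K_\rho=\prod_{B\in\rho}K^{|B|}(f_i:i\in B)$.

**Theorem 3.2.** *An $n$-tensor is a two-sided invariant if and only if it equals $\sum_\rho c_\rho K_\rho$, where $\rho$ ranges over the partitions of $\{1,\dots,n\}$ without singletons. The constants are unique and equal $T(\varepsilon^\rho)$.*

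*Proof.* ***Sufficiency:*** A lumping pulls a positive eigenvector of the tilted matrix back to one with the same eigenvalue. Time reversal replaces the tilted matrix by a diagonal conjugate of its transpose. Hence $K^n$ and $K_\rho$ are two-sided. For state functions of an i.i.d. chain, $K^n$ is the ordinary cumulant. So $K_\rho(\varepsilon^{\rho'})=\mathbf 1\{\rho=\rho'\}$.

***Necessity:*** We compute $T(e_F)$. Give each root a large integer height $h_\nu$. For an internal child $c$ of $\nu$, put $h_c=h_\nu-k_c-1\ge0$. Delay each leaf $v_i$ by the height of its parent, which does not change $[v_i]$.

After this change, every coordinate of the parity block at $\nu$ appears with the same delay $h_\nu$. The clock factor of a root becomes $\omega_\nu^{-h_\nu-1}\omega_\nu^\tau$. The tuple now lives on the chain that records the clock and the last $h_\nu+1$ values of each block.

Keeping only the clock and the oldest value of each block is a backward lumping, since in reversed time that value is drawn afresh. Therefore
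$$T(e_F)=\Big(\prod_{\text{roots}}\omega_\nu^{-h_\nu-1}\Big)\,T(\tilde e_F),$$
where $\tilde e_F=(\tilde v_1,\dots,\tilde v_n)$ is defined as $e_F$ with all delays deleted. The root heights can be varied independently. Hence $T(e_F)=0$ unless all $\omega_\nu=1$.

Suppose all $\omega_\nu=1$. In each tree, the leaf values of $\tilde e_F$ have product $1$. They determine all the blocks in that tree, because $\tilde v_\nu$ is the product of its children's values and $\varepsilon_c=\tilde v_c$ for children that are not first. A tree with $m$ leaves has $m-1$ free signs in its blocks. Its leaf values therefore form a parity block.

Writing $\rho(F)$ for the partition of the leaves into trees, we obtain
$$T(e_F)=\mathbf 1\{\text{all }\omega_\nu=1\}\;T(\varepsilon^{\rho(F)}).\tag{3}$$
Apply (3) to $T-\sum_\rho T(\varepsilon^\rho)K_\rho$. All its forest coefficients vanish, so it is zero by Theorem 3.1. ∎

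## 4 Extending Earlier Characterizations

### 4.1 Independent samples

Schwachhöfer et al. (2018) show that the invariant tensors on finite probability simplices are spanned by products of moments of the scores, or equivalently by products of cumulants. On i.i.d. chains with i.i.d. perturbations, every conditional cumulant is constant. Only forests whose internal nodes are all roots then survive in (2), and they give exactly these products.

By Theorem 3.2, each classical invariant has exactly one two-sided extension to Markov chains. By Theorem 3.1, its invariant extensions form an infinite-dimensional affine space at every order $n\ge3$.

### 4.2 Metrics and connections

The structures studied by Nagaoka (2005) and Wolfer and Watanabe (2022) are the low-order cases. At order two, Theorem 3.1 leaves only the multiples of the Fisher metric.

Call a family of connections with continuous coefficients invariant if every embedding induces it by Fisher-orthogonal projection. Embeddings are affine in exponential coordinates. So this condition says that the lowered Christoffel symbols in those coordinates form an invariant 3-tensor, and Theorem 3.1 lists all possibilities. In the two-sided case they are $\frac{1-\alpha}{2}K^3$, the $\alpha$-connections.

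### 4.3 Divergences

A divergence involves all orders at once. Let $P_\theta$ have exponential coordinates $[\log P]+\theta$.

**Corollary 4.1.** *Let $\Delta(P,P')$ be smooth on each $\mathcal M(X,E)^2$ and invariant under Markov embeddings. Every derivative of positive order of $\theta\mapsto\Delta(P,P_\theta)$ at zero is a forest series (2).*

*Suppose that $\Delta$ is also invariant under time reversal, and additive over independent products whenever the product is irreducible. Then the first derivative is zero and the $n$-th is $c_nK^n$, with constants $c_n$ that do not depend on the chain.*

*Proof.* Embeddings are affine, so the derivatives are invariant tensors. Under the further assumptions they are two-sided. If $\rho$ has several parts, then $T(\varepsilon^\rho)$ is a mixed derivative across two independent factors, which vanishes by additivity. Apply Theorem 3.2. ∎

Thus the restriction of such a divergence to independent samples determines its entire Taylor series on Markov models. The Kullback–Leibler rate has $c_n=1$ for all $n\ge2$.

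### 4.4 Forest expansions of cumulants

Expansions of a cumulant into iterated conditional cumulants go back to Brillinger (1969). Friz, Gatheral and Radoičić (2022) organize such expansions by trees for martingales. Equation (3) gives the version for Markov chains: $K^n=\sum_F\Phi_F$, summed over balanced forests with one tree. Theorem 3.1 shows that each term is invariant separately, that forests exhaust the invariants, and which reweightings are allowed.

## 5 Conclusion

Invariant tensors of finite irreducible Markov chains are exactly the subexponential forest series. The two-sided ones are exactly the polynomials in cumulant rates. Both statements hold at every order and assume only continuity.

The proofs use tensors defined on all irreducible supports. We have not classified tensors given only on strictly positive or only on reversible kernels. General state spaces are also left open.

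# Supplementary Materials

## A MISSING PROOFS

### A.1 Proof of Proposition 3.1

Evaluate $F'$ on $e_F$, starting from the leaves. We show by induction that each non-root node of $F'$ receives either $0$ or $v_c$, where $c$ is a non-root node of $F$ with the same labelled subtree.

Suppose the children of a node receive $v_{c_1},\dots,v_{c_r}$. Given the past, each $v_c$ is a known multiple of the new sign $\varepsilon_c$. Their conditional cumulant is therefore zero unless $c_1,\dots,c_r$ are all the children of one node $\nu$ of $F$. In that case it equals $u_\nu$.

If $\nu$ is not a root, then $u_\nu=S^{k_\nu}v_\nu$. From $PS=1$ and $Pv_\nu=0$ we get
$$D_ku_\nu=\mathbf 1\{k=k_\nu\}\,v_\nu,\qquad \Pi_\omega u_\nu=0.$$
If $\nu$ is a root, then
$$D_ku_\nu=0,\qquad \Pi_\omega u_\nu=\mathbf 1\{\omega=\omega_\nu\}\,u_\nu.$$

This proves the inductive claim. It also shows that a nonzero result requires every labelled tree of $F'$ to be a labelled tree of $F$. Then $F'=F$, and the result is $\pi(\prod\omega_\nu^\tau)=1$. ∎

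### A.2 Proof of Proposition 3.2

All chains in this subsection lump onto a given chain and inherit its clock.

For $w\in\mathbb C$, let $\operatorname{rd}(w)\in\mathbb Z[i]$ be the result of rounding the real and imaginary parts up or down, independently and without bias. Its law is continuous in $w$ and is rational when $w\in\mathbb Q(i)$.

If $w_1+\dots+w_N\in\mathbb Z[i]$, the roundings can be coupled so as to preserve the sum. For real numbers with partial sums $\sigma_j$, use $\lfloor\sigma_j+U\rfloor-\lfloor\sigma_{j-1}+U\rfloor$ with a single uniform $U\in[0,1)$. Treat the imaginary parts independently. This is systematic sampling (Madow, 1949).

**Lemma A.1.** *Let $Y\to X$ be a lumping of rational chains. Suppose $G:Y\to\mathbb Q(i)$ satisfies*
$$\mathbb E[G(Y_{t+1})\mid Y_t,X_{t+1}]=z\,G(Y_t),\qquad |z|<1.\tag{4}$$
*Then $W(G,f_2,\dots,f_m)=0$ for all state functions $f_2,\dots,f_m$ of $X$. The same holds with $G$ in any other argument.*

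*Proof.* We write $G$ as a sum of functions, each of which changes sign under a symmetry that fixes $X$.

Rescale so that $G$ takes values in $\mathbb Z[i]$. By rationality, $Y_{t+1}=\delta(Y_t,X_{t+1},V)$, where $V$ is an independent uniform variable on a set of even size. By (4), the function
$$\zeta(y,x',v)=G(\delta(y,x',v))-zG(y)$$
has mean zero in $v$.

The $\pm1$-valued functions with mean zero in $v$ span all such functions. Indeed, two of them that differ by one transposition at one pair $(y,x')$ have difference $2(\mathbf 1_v-\mathbf 1_{v'})$ there and zero elsewhere. So $\zeta=\sum_{j=1}^Nc_js_j$ for such sign functions $s_j$ and constants $c_j$. We may assume $N\ge2$.

Put $R=4+\max|c_j|$. Let $\eta_2,\dots,\eta_N$ be independent and uniform on the Gaussian integers of modulus at most $R$, and let $\eta_1=-\sum_{j\ge2}\eta_j$.

Consider states $(y,g_1,\dots,g_N)$ with $g_j\in\mathbb Z[i]$ and $\sum g_j=G(y)$. Move $y$ to $y'=\delta(y,x',v)$ as above, and set
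$$g_j'=\operatorname{rd}\big(zg_j+c_js_j(y,x',v)\big)+\eta_j,$$
with new $\eta_j$ at each step. The arguments of $\operatorname{rd}$ sum to $G(y')$, so coupled rounding gives $\sum g_j'=G(y')$.

Since $|z|<1$, the states with all $|g_j|\le L$ form a nonempty finite closed set when $L$ is large. Choose a closed communicating class $Z$ in it. Then $Z$ is a chain that lumps onto $Y$.

Given the current state of $Z$ and $x'$, the sign $s_j$ is fair. Hence $(x,g_j)$ moves according to the product of $P$ and the kernel
$$g\longmapsto\operatorname{rd}(zg\pm c_j)+\eta_j .$$
This kernel is symmetric under $g\mapsto-g$. By the choice of $R$, it moves with positive probability to the point obtained by truncating both parts of $zg$ towards zero. It can therefore reach $0$ from any state and remain there for any length of time.

It follows that the product kernel has a unique closed communicating class, and this class is symmetric. The chain $Z$ lumps onto it. The automorphism $(x,g)\mapsto(x,-g)$ gives $W(g_j,f_2,\dots,f_m)=0$. Sum over $j$. ∎

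*Proof of Proposition 3.2.* By multilinearity, assume that the $f_j$ take values in $\{0,1\}$. Fix $0<r<1$.

**Finite filters.** Choose a rational $\gamma>0$ with $r<1-\gamma$, and a positive integer $L$ with
$$\frac{rL+1}{1-\gamma}+2\le L.$$
Let $\Gamma$ be the set of Gaussian integers of modulus at most $L$. For $|w|\le rL+1$, put
$$q(\cdot\mid w)=\gamma\operatorname{Unif}(\Gamma)+(1-\gamma)\operatorname{Law}\Big(\operatorname{rd}\frac{w}{1-\gamma}\Big).$$
This is a strictly positive law on $\Gamma$ with mean $w$. It is continuous in $w$, and rational for $w\in\mathbb Q(i)$.

For $|z|\le r$ and an observable $f$ with $|f|\le1$, the **$z$-filter of $f$** is an additional state coordinate $G\in\Gamma$ with
$$G_{t+1}\sim q(\cdot\mid zG_t+f_{t+1}).$$
We pass to a window chain when necessary, and different filters use independent randomness. The enlarged chain is irreducible. Its support does not depend on $z$, and its entries are continuous in $z$.

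Attach the $z_j$-filter $G_j$ of $f_j$ for each $j$. Then
$$\psi[f_1,\dots,f_m](z_1,\dots,z_m)=W(G_1,\dots,G_m)$$
is continuous on the polydisc of radius $r$.

**Holomorphy.** We realize a difference quotient as a value of $W$ on a larger chain. This is analogous to the use of triangular matrices in free function theory (Kaliuzhnyi-Verbovetskyi and Vinnikov, 2014).

Let $G$ and $G'$ be the $z$-filter and the $z'$-filter of $f_1$. Let $H$ be the $z$-filter of $SG'/L$, and put
$$N=G-G'-(z-z')LH.$$
Condition on the current state and on the next state of the base chain $(X,G_2,\dots,G_m)$. The next value of $N$ has mean
$$zG-z'G'-(z-z')(zLH+G')=zN.$$
When all parameters lie in $\mathbb Q(i)$, Lemma A.1 gives
$$\psi(z,z_2,\dots)-\psi(z',z_2,\dots)=(z-z')\,L\,W(H,G_2,\dots,G_m).$$
By continuity, this holds for all parameters. The last factor is continuous in $(z,z')$, including at $z=z'$. So $\psi$ is holomorphic in its first variable, and likewise in each of the others. A continuous, separately holomorphic function is holomorphic (Osgood's lemma).

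**Taylor coefficients.** Let $G''$ be the $z$-filter of $Sf_1$. The function $G-f_1-zG''$ also satisfies (4). Lemma A.1 and continuity give
$$W(G,G_2,\dots)=W(f_1,G_2,\dots)+z\,W(G'',G_2,\dots).$$
Equivalently,
$$\psi[f_1,f_2,\dots](z_1,z_2,\dots)=\psi[f_1,f_2,\dots](0,z_2,\dots)+z_1\,\psi[Sf_1,f_2,\dots](z_1,z_2,\dots).$$
The same identities hold in each argument. Taking $z=0$ in one argument after another gives $\psi[f_1,\dots,f_m](0)=W(f_1,\dots,f_m)$.

By iteration, the coefficient of $z_1^{k_1}\cdots z_m^{k_m}$ in $\psi$ is $W(S^{k_1}f_1,\dots,S^{k_m}f_m)$. Choose $r>1/\beta$ and apply Cauchy's estimates at radius $1/\beta$. ∎

### A.3 Proof of Proposition 3.3

The first lemma is the symmetry argument of the classical theory.

**Lemma A.2.** *Let $V$ be a uniform finite probability space whose size is divisible by $2^m$, where $m\ge1$. Let $\Psi$ be an $m$-linear form on mean-zero functions that is invariant under permutations of $V$. If $\Psi(\varepsilon^\rho)=0$ for every partition $\rho$ without singletons, then $\Psi=0$.*

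*Proof.* Extend $\Psi$ to all functions by centering its arguments. The orbits of the symmetric group on $V^m$ are the patterns of equalities among the coordinates. By inclusion–exclusion, $\Psi$ is a linear combination of products of joint moments over partitions. It is therefore also a linear combination of products of joint cumulants.

Partitions with a singleton contribute zero on mean-zero functions. For each other partition $\rho$, the coefficient is $\Psi(\varepsilon^\rho)$. ∎

For $B\subseteq\{1,\dots,n\}$ with $|B|\ge2$, define $W_B(f,(a_i)_{i\notin B})$ as follows. Adjoin an independent parity block on $B$. Evaluate $W$ with

- $\varepsilon_b\,Sf$ in position $b=\min B$,
- $\varepsilon_i$ in the other positions of $B$,
- $a_i$ in the positions outside $B$.

Lumpings extend to window chains and to products with an i.i.d. chain, so $W_B$ is a natural functional. We give its argument $f$ the index $b$.

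Call a chain **admissible** if it is rational and has period $\ell$. Window chains and products with rational i.i.d. chains preserve admissibility.

**Lemma A.3.** *Let $n\ge1$. Suppose that, on admissible chains, $W_B(f,a)=0$ for every $B$, every state function $f$ and all innovations $a_i$. Then $W$ vanishes on innovations of admissible chains.*

*Proof.* Let $Y$ be admissible. Adjoin an independent uniform sequence $V_t$ on a set whose size is divisible by $2^n$.

*Claim.* Suppose that the positions in a nonempty set $I$ hold $(Sf_i)\,\varphi_i(V_t)$, where $f_i$ is a state function of $Y$ and $\varphi_i$ has mean zero. Suppose that the other positions hold innovations of $Y$. Then $W$ is zero.

By linearity we may assume that each $f_i$ takes values in $\{\pm1\}$. Permutations of $V$ are automorphisms. By Lemma A.2, it therefore suffices to take $\varphi=\varepsilon^\rho$ for a partition $\rho$ of $I$ without singletons.

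Lump $V$ onto these parity blocks, and choose $B\in\rho$ with least element $b$. Substitute
$$\varepsilon_i\mapsto(Sf_i)\,\varepsilon_i\quad(i\in B\setminus\{b\}),\qquad \varepsilon_b\mapsto\Big(\prod_{i\in B\setminus\{b\}}Sf_i\Big)\varepsilon_b .$$
This preserves the uniform law of the block at every window of $Y$, so it is an automorphism. It turns the value into $W_B(\prod_{i\in B}f_i,\dots)$, whose remaining arguments are innovations that do not involve this block. That value is zero, which proves the claim.

Now let $a=(a_1,\dots,a_n)$ be innovations. After passing to a window chain, they are state functions of $Y$. Let $\mu_y$ be the law of $a(Y_{t+1})$ given $Y_t=y$. It has mean zero and rational probabilities. Choose $V$ to carry independent vectors $\varphi_y\sim\mu_y$, one for each $y$, and put
$$a'=\sum_y S(1-\mathbf 1_y)\,\varphi_y(V_t),\qquad a''=\sum_y\varphi_y(V_t).$$
Multilinearity and the claim give $W(a)=W(a+a')$ and $W(a'')=0$.

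Whatever the past, the next value of $a+a'$ has law $\mu$, the convolution of all the $\mu_y$. The same is true of $a''$. So $(\tau,a+a')$ and $(\tau,a'')$ are both lumpings onto the product of the clock with the i.i.d. chain of law $\mu$. Hence $W(a+a')=W(a'')=0$. ∎

*Proof of Proposition 3.3.* We use induction on $n$. If $n=0$, the value of $W$ on any chain equals its value on the clock, which is the test value of the empty forest.

Let $n\ge1$, and fix $B$ with $|B|\ge2$. For $\omega^\ell=1$ and $k\ge0$, define
$$W_{B,\omega}(a)=W_B(\omega^\tau,a),\qquad W_{B,k}(a_b,a)=W_B(S^ka_b,a).$$
These are natural functionals with fewer than $n$ arguments. Their test values are test values of $W$:

- For $W_{B,\omega}$, add to the forest a root labelled $\omega$ whose children are the leaves in $B$.
- For $W_{B,k}$, replace the leaf $b$ by a node labelled $k$ whose children are the leaves in $B$. Since $b=\min B$, the choice of first children is preserved.

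By induction, both functionals vanish on innovations of admissible chains.

Take a state function $f$ and innovations $a$ of an admissible chain. As before, we may assume that the $a_i$ are state functions. Put $h=(1-\Pi)f$. The martingale decomposition (Gordin, 1969) is the telescoping identity
$$f=\Pi f+\sum_{k<K}S^kD_kf+S^KP^Kh .$$
Here $\Pi f$ is a linear combination of the functions $\omega^\tau$, and each $D_kf$ is an innovation. So only the last term contributes to $W_B$:
$$W_B(f,a)=\sum_x(P^Kh)(x)\;W_B(S^K\mathbf 1_x,a)\qquad\text{for every }K.$$
The first factor decays exponentially in $K$. The second grows subexponentially, by Proposition 3.2. Letting $K\to\infty$ gives $W_B(f,a)=0$.

This holds for every $B$, so Lemma A.3 completes the induction. ∎
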